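# The memory cost of covariate adjustment in balanced $2^K$ factorial designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a balanced $2^K$ factorial design with $N$ units and $p$ covariates, the variance reduction from covariate adjustment is carried by $d=(2^K-1)p$ slope contrasts. We show that an analysis which reads the records once, in random order, and keeps $Rd$ bits of memory can guarantee the fraction $1-4^{-R}$ of this reduction, and no more. The result is asymptotic, with $d\to\infty$, $d^5=o(N)$ and $\log N=o(d^{1/2})$. The worst case is over sequences of finite populations with asymptotically standardized covariates and bounded fourth moments. The lower bound covers all estimators, needs only $d\to\infty$ and $N/d\to\infty$, and extends to several passes over the data.

**Keywords:** Potential outcome; Variance reduction; Minimax lower bound; Streaming data

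## 1. Introduction

Randomization-based inference for $2^K$ factorial designs treats the potential outcomes as fixed and the assignment as random (Dasgupta et al. 2015). In this framework, adjusting for covariates with a pooled slope can cost precision (Freedman 2008). Lin (2013) showed that separate slopes remove this risk asymptotically in two-arm experiments. Lu (2016) proved the same for $2^K$ designs and gave a formula for the gain. Later work studies restrictions on the slopes (Zhao and Ding 2023), growing numbers of covariates (Lei and Ding 2021; Lu et al. 2023) and higher-order terms (Kelley and Wager 2026).

Lu's estimator uses a single covariate covariance matrix for all treatment combinations. Apart from that matrix, it needs $2p+1$ running sums per combination, a convenient form for large online experiments, where covariate adjustment is common (Deng et al. 2013). Still, the number of sums doubles with each factor, whereas the unadjusted estimator of a given effect needs one sum. It is not obvious that this expense is necessary. The target is a scalar, and with abundant data one might hope to learn a few slopes at a time, use them, and forget them.

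We determine how far the storage can be reduced in balanced designs. Let $d=(2^K-1)p\to\infty$, and consider populations with asymptotically standardized covariates and bounded fourth moments. Suppose that Lu's adjusted variance is at most $v$ and his gain is at most $g$. For estimators that make a fixed number $q$ of passes over randomly ordered records with $S$ bits of memory, the minimax limit of $N$ times the mean squared error is

$$v+4^{-R}g,\qquad R=\lim qS/d\in(0,\infty),$$

provided that $d^5=o(N)$ and $\log N=o(d^{1/2})$. The lower bound holds whenever $N/d\to\infty$, and also for $R=0$. Its least favorable populations have widely varying individual effects. For $p\to\infty$ we give a second, weaker bound that holds even when the individual effects are asymptotically constant.

Memory lower bounds are known for sparse regression (Steinhardt and Duchi 2015), nonparametric estimation (Quan and Lin 2022) and high-dimensional means (Wu et al. 2026); Berg et al. (2024) survey the area. Those three results concern rates for estimating a vector or a function. Our target can be estimated at the rate $N^{-1/2}$ with $O(\log N)$ bits, so only the constant is at stake, and we know of no earlier memory bound for it.

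Several ideas in the proof come from communication complexity. Lemma 2 is an interactive version of the one-sided quantization bound of Ordentlich and Polyanskiy (2024, Theorem 2), and a mean-square relative of the Gap-Hamming bound (Chakrabarti and Regev 2012). Conditioning to restore independence follows Bar-Yossef et al. (2004), and the accounting of information along the stream is in the spirit of Braverman et al. (2024). Theorem 3 bounds the Fisher information of a compressed sample, as do Barnes et al. (2020).

Section 2 recalls the gain from covariate adjustment. Section 3 defines estimators with limited memory and constructs one. Section 4 proves the bounds, and Section 5 lists what remains open.

## 2. Covariate Adjustment in Balanced $2^K$ Factorial Designs

### 2.1. Factorial effects

Let $J=2^K$, and assign $N=nJ$ units completely at random, $n$ to each treatment combination $z_1,\ldots,z_J$. Unit $i$ has covariates $X_i\in\mathbb R^p$ and potential outcomes $Y_i(z_j)$. Fix a factorial effect $l$. Its contrast coefficients $h_{jl}=\pm1$ sum to zero over $j$. We work with the $N\times J$ array

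$$A_{ij}=2h_{jl}Y_i(z_j).$$

The mean $\tau_i$ of row $i$ is the individual factorial effect, and the grand mean $\tau$ is the estimand. The unadjusted estimator $\hat\tau_{\rm rb}$ is the average of the $N$ observed entries.

### 2.2. The gain from adjustment

For an array, $\|\cdot\|$ denotes the root mean square of its entries, and a tilde denotes centering of both rows and columns. For a vector, $|\cdot|$ is the Euclidean norm. Let $\bar X$ and $\Omega$ be the mean and covariance matrix of the covariates, with divisor $N$. Let $P$ be the $N\times N$ projection onto the span of the centered covariates, and put

$$\sigma_{\rm rb}^2=\|\tilde A\|^2,\qquad \sigma_{\rm ca}^2=\|(I-P)\tilde A\|^2,\qquad G=\sigma_{\rm rb}^2-\sigma_{\rm ca}^2=\|P\tilde A\|^2. \tag{1}$$

These are the two variances and the gain in Theorem 1 and Corollary 1 of Lu (2016), for equal allocation and with finite-population moments in place of their limits. Each is the squared norm of an orthogonal projection of $A$.

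Let $\beta_j$ be the population least squares slope of $Y_i(z_j)$ on $X_i$, and let $\gamma_j$ be $2h_{jl}\beta_j$ minus its average over $j$. Then $\gamma=(\gamma_1,\ldots,\gamma_J)$ belongs to

$$\mathcal Z=\Big\{b=(b_1,\ldots,b_J)\in\mathbb R^{Jp}:\sum_j b_j=0\Big\},\qquad d=\dim\mathcal Z=(J-1)p.$$

Note that $Jp\le2d$. For $b\in\mathcal Z$, the array $A^b_{ij}=A_{ij}-X_i'b_j$ has grand mean $\tau$. Orthogonality of least squares residuals gives

$$\|\tilde A^b\|^2=\sigma_{\rm ca}^2+\frac1J\sum_j(\gamma_j-b_j)'\Omega(\gamma_j-b_j). \tag{2}$$

In particular, $G=J^{-1}\sum_j\gamma_j'\Omega\gamma_j$.

Adding a number $r_i$ to every entry of row $i$ changes nothing in (1). Up to the signs $h_{jl}$, this is the degenerate case of perfect co-linearity that Lu treats separately in the proof of his Lemma 2. We will use it to hide the slopes from almost all individual records.

## 3. Covariate Adjustment with Limited Memory

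The units are listed in a uniformly random order $i_1,\ldots,i_N$, independent of the assignment. Record $t$ is $(j_t,x_t,a_t)$, where $j_t$ is the combination given to unit $i_t$, $x_t=X_{i_t}$ and $a_t=A_{i_tj_t}$. We call $(j_1,\ldots,j_N)$ the *schedule*.

A *$q$-pass, $S$-bit estimator* reads this list $q$ times. It starts from a fixed state in $\{0,1\}^S$, and at each step replaces the state by a function of the state and the current record. Its output is a function of the final state. These functions are arbitrary measurable maps, which may depend on the step and on an independent random seed.

**Example 1.** Suppose that each running sum is stored with $O(\log N)$ bits. Then $\hat\tau_{\rm rb}$ uses $O(\log N)$ bits, and Lu's estimator uses $O\{(d+p^2)\log N\}$ bits. Both need one pass.

For a fixed $q$ and a rate $R>0$, we construct a quantized estimator. It learns its slopes from an initial subsample, a device that goes back to Mickey (1959).

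1. Split $\mathcal Z$ into $q\lceil d^{1/2}\rceil$ orthogonal subspaces whose dimensions differ by at most one. Give each its own segment of $m_0=\lceil d^{3/2}\rceil$ consecutive records. Together the segments form the first $m=O(d^2)$ records.

2. Let $V_t\in\mathbb R^{Jp}$ have $j_t$th block $Ja_tx_t$ and all other blocks zero. Over each segment, average the projections of the $V_t$ onto the corresponding subspace. Write $\hat\gamma$ for the sum of these averages.

3. For each subspace, fix a smallest covering of its unit sphere by balls of radius $2^{-R}$. When the segment ends, replace its average $y$ by a codeword. The codeword is $|y|$, rounded down to a multiple of $1/N$, times the center of a ball containing $y/|y|$; it is zero if $y=0$. Let $b\in\mathcal Z$ be the sum of the codewords.

4. Return
$$\hat\tau_R=\frac1N\Big(\sum_{t=1}^Na_t-\sum_{t>m}x_t'b_{j_t}\Big). \tag{3}$$

The correction in (3) is linear in $b$. Each pass can therefore treat $\lceil d^{1/2}\rceil$ of the subspaces, subtract their contribution from a running total, and erase their codewords.

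## 4. Finite-Population Minimax Analysis

### 4.1. Notation and Assumptions

We consider a sequence of designs and populations, and suppress the index. Any of $K$, $p$, $S$ and, in the lower bounds, $q$ may vary along it. Fix $v>0$ and $g>0$.

**Assumption 1.** $d\to\infty$ and $N/d\to\infty$. In particular, $n\to\infty$ and $p/N\to0$.

**Assumption 2.** $|\bar X|\to0$ and $\|\Omega-I_p\|_{\rm op}\to0$.

**Assumption 3.** For some constant $L$, which may depend on the sequence of populations,
$$\frac1{NJ}\sum_{i,j}Y_i^4(z_j)\le L,\qquad \frac1{Np}\sum_{i,k}X_{ik}^4\le L.$$

**Assumption 4.** $\limsup\sigma_{\rm ca}^2\le v$ and $\limsup G\le g$.

A sequence of populations is *regular* if it satisfies Assumptions 2–4. We write $[x]_c$ for $x$ clipped to $[-c,c]$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Entropy $H$ and mutual information $I$ use natural logarithms.

The lower bounds use random populations built from the following *Gaussian design*. The $X_i$ are independent $N(0,I_p)$ vectors. Independently, $\zeta$ is a centered normal vector in $\mathcal Z$ with variance $gJ/d$ in every direction of $\mathcal Z$, so that $E|\zeta_j|^2=g$. Put $u_{ij}=X_i'\zeta_j$ and $u_t=x_t'\zeta_{j_t}$. Then $\sum_ju_{ij}=0$, and the $x_t$ are independent standard normal vectors, independent of $\zeta$ and the schedule.

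### 4.2. Useful Lemmas

The first lemma collects a covering theorem of Rogers (1963) and a special case of the van Trees inequality (Gill and Levit 1995).

**Lemma 1.** (a) For fixed $R>0$, the unit sphere of $\mathbb R^k$ can be covered by $2^{Rk+o(k)}$ balls of radius $2^{-R}$, as $k\to\infty$.

(b) Let $\theta$ have density $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$. Let $Q$ be independent of $\theta$, and let $M$ take finitely many values, with conditional probabilities given $(\theta,Q)$ that are polynomials in $\theta$. If $\mathcal I(\theta)$ is the Fisher information of $(Q,M)$, then every estimator $\hat\theta(Q,M)$ satisfies
$$E(\hat\theta-\theta)^2\ge\{E\,\mathcal I(\theta)+\pi^2/a^2\}^{-1}.$$

The second lemma says that information about either factor of a Gaussian inner product counts equally.

**Lemma 2.** Let $\xi$ and $\chi$ be independent standard normal vectors in $\mathbb R^k$. Suppose that they are also independent given a variable $M$ with finitely many values. Then, for every $y\in(0,1]$,
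$$E\operatorname{Var}(\xi'\chi\mid\xi,M)\ge k\,e^{-2I(\xi,\chi;M)/k}\ge y\{k(1-\log y)-2I(\xi,\chi;M)\}.$$
The inequality between the outer terms also holds for $k=0$.

*Proof.* Put $C_1=E(\xi\xi'\mid M)$ and $C_2=\operatorname{Cov}(\chi\mid M)$. By conditional independence, the left side is $E\operatorname{tr}(C_1C_2)$. The arithmetic–geometric mean inequality and Jensen's inequality bound this below by
$$k\exp\{(E\log\det C_1+E\log\det C_2)/k\}.$$
Normal laws maximize entropy for given second moments. Hence $E\log\det C_1\ge-2I(\xi;M)$ and $E\log\det C_2\ge-2I(\chi;M)$. The two independence assumptions give $I(\xi;M)+I(\chi;M)=I(\xi,\chi;M)$, which proves the first inequality. The second follows from $e^x\ge y(1+x-\log y)$. ∎

The third lemma is the main step. Call a record *blind* if its outcome ignores its covariates. The lemma limits what can be learned about the imbalance of the blind records, even by someone who is told the slopes afterwards.

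**Lemma 3.** In the Gaussian design, let $U_1,\ldots,U_N$ be independent and identically distributed, and independent of $\zeta$, the $x_t$ and the schedule. Suppose that $a_t=f(u_t,U_t)$. Let $B_t=B(U_t)\in\{0,1\}$ have mean $\eta$, and suppose that $f(\cdot,U_t)$ is constant whenever $B_t=1$.

Run a $q$-pass, $S$-bit estimator. Let $\mathcal F$ be generated by its final state, its seed, the schedule, $\zeta$, all the $U_t$ and all the $(1-B_t)x_t$. Let $w\le n/2$ be a positive integer such that
$$w_0=\lfloor\eta w-w^{2/3}\rfloor\ge1,\qquad \alpha=1-2w^{-1/3}-4(1-\eta)w/p>0.$$
Then
$$\frac1NE\operatorname{Var}\Big(\sum_tB_tu_t\,\Big|\,\mathcal F\Big)\ge\frac{\lfloor n/w\rfloor w_0}{n}\,\alpha g\,4^{-qS/(\alpha d)}. \tag{4}$$

*Proof.* Until the last step we condition on the seed and the schedule. Cut the list into $T=\lfloor n/w\rfloor\ge2$ consecutive windows, with lengths between $wJ$ and $2wJ$. Let $W_\nu$ collect the pairs $(x_t,U_t)$ in window $\nu$.

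First, we separate the windows. Let $M_1,\ldots,M_{qT}$ be the states at the ends of successive windows, over all passes, and let $M_0$ be the initial state. For $s\equiv\nu\pmod T$, the state $M_s$ is a function of $(M_{s-1},\zeta,W_\nu)$. We say that $M_{s-1}$ *enters* window $\nu$ and $M_s$ *leaves* it. Let $\Pi_\nu$ list the states entering and leaving window $\nu$, in chronological order.

Given $\zeta$, prescribing $M_1,\ldots,M_s$ imposes a separate restriction on each $W_\nu$. Consequently:

> $(*)$ Given $\zeta,M_1,\ldots,M_s$, the variables $W_1,\ldots,W_T$ are independent. The conditional law of $W_\nu$ depends only on $\zeta$ and on those of $M_1,\ldots,M_s$ that belong to $\Pi_\nu$.

Second, we find an inner product in each window. Fix $\nu$. Call a combination *good* if it has at least $w_0$ records with $B_t=1$ in the window, and call the first $w_0$ of these records *concealed*. Let $D\in\mathbb R^{Jp}$ have as its $j$th block the sum of the concealed covariates of combination $j$, or zero if $j$ is not good.

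Let $\mathcal V$ be the subspace of those $b\in\mathcal Z$ such that $b_j=0$ whenever $j$ is not good, and $x_t'b_{j_t}=0$ for every record in the window with $B_t=0$. Put $k_\nu=\dim\mathcal V$. Let $O_\nu$ consist of:

- the $U_t$ of the window;
- the covariates of its unconcealed records;
- the projections of $\zeta$ and $D$ onto the orthogonal complement of $\mathcal V$ in $\mathbb R^{Jp}$.

The first two items determine $\mathcal V$. Given them, the concealed covariates are independent standard normal vectors, independent of $\zeta$ and the other windows. The third item consists of one function of $\zeta$ and one function of the concealed covariates. Hence, given $O_\nu$, the concealed covariates are still independent of $(\zeta,(W_{\nu'})_{\nu'\ne\nu})$.

The vectors $\zeta$ and $D$ are isotropic normal on subspaces that contain $\mathcal V$. Given $O_\nu$, their projections onto $\mathcal V$ are therefore $(gJ/d)^{1/2}\xi$ and $w_0^{1/2}\chi$, where $\xi$ and $\chi$ are independent standard normal vectors in $\mathcal V$. It follows that
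$$\sum_{t\text{ in window }\nu}B_tu_t=(w_0gJ/d)^{1/2}\,\xi'\chi+\text{a function of }(\zeta,O_\nu).$$

Every outcome in the window is determined by $O_\nu$. If $B_t=1$, it depends only on $U_t$. If $B_t=0$, then $u_t$ depends only on $x_t$ and the revealed projection of $\zeta$.

Given $O_\nu$, each leaving state is thus a function of the preceding entry of $\Pi_\nu$ and the concealed covariates. Each entering state is a function of the preceding entry, if any, and of $\zeta$ and the other windows. Prescribing an initial part of $\Pi_\nu$ restricts these two independent groups of variables separately, so they stay independent. In particular, Lemma 2 applies to $(\xi,\chi,\Pi_\nu)$ given $O_\nu$.

The variables $\zeta,M_1,\ldots,M_{qT},O_1,\ldots,O_T$ determine everything in $\mathcal F$, and $O_\nu$ is a function of $(\zeta,W_\nu)$. By $(*)$ and Lemma 2, for every $y\in(0,1]$,
$$E\operatorname{Var}\Big(\sum_tB_tu_t\,\Big|\,\mathcal F\Big)\ge\frac{w_0gJ}{d}\,y\sum_{\nu=1}^T\{(1-\log y)Ek_\nu-2I_\nu\}, \tag{5}$$
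where $I_\nu=I(\xi,\chi;\Pi_\nu\mid O_\nu)$.

Third, we show that each state is charged only once:
$$\sum_\nu I_\nu\le qTS\log2. \tag{6}$$
Put $\phi_s=H(M_s\mid\zeta,M_1,\ldots,M_{s-1})$. Expand $I_\nu$ by the chain rule, and in each term write $\Pi^-$ for the earlier entries of $\Pi_\nu$.

A leaving state $M_s$ is independent of $\zeta$ given $(O_\nu,\Pi^-)$, by the second step. Its term is therefore at most
$$H(M_s\mid O_\nu,\Pi^-)=H(M_s\mid O_\nu,\Pi^-,\zeta)\le H(M_s\mid\Pi^-,\zeta)=\phi_s,$$
where the last equality uses $(*)$.

An entering state $M_s$ with $s\ge1$ was produced by another window. The variables $O_\nu,\Pi^-,\xi,\chi$ are functions of $\zeta,W_\nu,M_1,\ldots,M_{s-1}$. Its term is therefore at most
$$S\log2-H(M_s\mid\zeta,W_\nu,M_1,\ldots,M_{s-1})=S\log2-\phi_s,$$
again by $(*)$. The state $M_0$ contributes nothing. Every other state leaves one window and enters at most one, and $\phi_s\le S\log 2$. This proves (6).

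Finally, we average over the seed and the schedule. Among the first $wJ$ records of a window, the number with combination $j$ and $B_t=1$ has mean $\eta w$ and variance at most $w$. By Chebyshev's inequality, $j$ fails to be good with probability at most $w^{-1/3}$. Counting the constraints that define $\mathcal V$ gives
$$Ek_\nu\ge d-Jpw^{-1/3}-2(1-\eta)wJ\ge\alpha d.$$
Substitute this and (6) into (5), with $y=4^{-qS/(\alpha d)}$. The right side of (5) is then at least $Tw_0gJ\alpha y$. Division by $N=nJ$ gives (4). ∎

The last lemma checks that the Gaussian design is well behaved.

**Lemma 4.** Under Assumption 1, the Gaussian design satisfies $Eu_{ij}^4\le9g^2$. In probability, Assumption 2 holds, $(Np)^{-1}\sum X_{ik}^4\to3$ and $\|u\|^2\to g$. With probability tending to one, $(NJ)^{-1}\sum u_{ij}^4\le10g^2$.

*Proof.* The claims about the covariates follow from the law of large numbers, $E|\bar X|^2=p/N$, and the bound $\|N^{-1}\sum X_iX_i'-I_p\|_{\rm op}=O_P\{(p/N)^{1/2}\}$ (Vershynin 2018, Theorem 4.6.1).

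The variable $p|\zeta_j|^2/g$ is chi-squared with $p$ degrees of freedom. Hence $Eu_{ij}^4=3E|\zeta_j|^4\le9g^2$, and $Eu_{ij}^8$ is bounded. The units are independent given $\zeta$. The averages of $u_{ij}^2$ and $u_{ij}^4$ are therefore within $O_P(N^{-1/2})$ of $|\zeta|^2/J$ and $3J^{-1}\sum_j|\zeta_j|^4$, respectively.

We have $|\zeta|^2/J\to g$ in probability because $d\to\infty$. The function $(J^{-1}\sum_j|\zeta_j|^4)^{1/4}$ is $J^{-1/4}$-Lipschitz, and its mean is at most $(3g^2)^{1/4}$. By the Gaussian Poincaré inequality, its variance is at most $gJ^{1/2}/d\to0$. This proves the last claim. ∎

### 4.3. Main Results

In the statements below the populations are fixed. Expectations are over the assignment, the order and the seed.

**Theorem 1.** Suppose that Assumption 1 holds and $\limsup qS/d\le R$, where $0\le R<\infty$. For every sequence of $q$-pass, $S$-bit estimators $\hat\tau$ and every $\epsilon>0$, there are a constant $C$ and a regular sequence of populations such that
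$$\liminf E\min\{N(\hat\tau-\tau)^2,C\}\ge v+4^{-R}g-\epsilon.$$
The potential outcomes can be bounded by a constant depending only on $(\epsilon,v,g,R)$.

*Proof.* Fix $0<\delta<v^{1/2}$, and put $c=4g/\delta$. Fix also $\Lambda>c+v^{1/2}$. To the Gaussian design add independent uniform signs $\varepsilon_i$ and independent variables $r_i$ uniform on $[-\Lambda,\Lambda)$. Define
$$A_{ij}=r_i+[u_{ij}]_c+e_{ij},\qquad e_{ij}=(v^{1/2}-\delta)\varepsilon_ih_{jl}.$$

First, we check regularity. The outcomes are bounded. The clipping errors $\Delta_{ij}=[u_{ij}]_c-u_{ij}$ satisfy $\Delta_{ij}^2\le u_{ij}^4/c^2$. By Lemma 4, $E\Delta_{ij}^2\le\delta^2$, and $\|\Delta\|\le\delta$ with probability tending to one. On that event, (1) gives
$$\sigma_{\rm ca}\le\|e\|+\|\Delta\|\le v^{1/2}.$$
Also $G^{1/2}\le\|u\|+\|Pe\|=g^{1/2}+o_P(1)$, because $E\|Pe\|^2\le vp/N$. Thus Assumptions 2–4 hold in probability, with a fixed $L$.

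Second, we identify the blind records. Write $e_t=e_{i_tj_t}$, and let $\check a_t\in[-\Lambda,\Lambda)$ be $a_t$ reduced modulo $2\Lambda$. The $\check a_t$ are independent and uniform. They are also independent of $\zeta$, the schedule and all the $(x_t,e_t)$. Set
$$B_t=1\{|\check a_t|<\Lambda-c-v^{1/2}\},\qquad U_t=(\check a_t,(1-B_t)e_t).$$
Since $|a_t|\le\Lambda+c+v^{1/2}$, we have $a_t=\check a_t$ when $B_t=1$. When $B_t=0$, the outcome $a_t$ is the unique point of $[u_t]_c+e_t+[-\Lambda,\Lambda)$ congruent to $\check a_t$. Hence Lemma 3 applies with $\eta=1-(c+v^{1/2})/\Lambda$, and every $a_t$ is $\mathcal F$-measurable.

The sum $\sum_t(1-B_t)(u_t+e_t)$ is $\mathcal F$-measurable. Given $\mathcal F$ and all the $x_t$, the $e_t$ with $B_t=1$ remain independent and symmetric. Therefore
$$\frac1NE\operatorname{Var}\Big\{\sum_t(u_t+e_t)\,\Big|\,\mathcal F\Big\}=\eta(v^{1/2}-\delta)^2+\frac1NE\operatorname{Var}\Big(\sum_tB_tu_t\,\Big|\,\mathcal F\Big).$$
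Choose $w$ large, and then $\Lambda$ large. This brings $\eta$, $w_0/w$ and $\alpha$ as close to one as we wish, uniformly in $p$. By (4), we can arrange that the last display is eventually at least
$$\omega_\delta=(v^{1/2}-\delta)^2+4^{-R}g-\delta,$$
which is positive for small $\delta$.

Third, we pass to the estimation error. The rows of $u$ and $e$ sum to zero, so
$$Z:=N^{1/2}(\hat\tau_{\rm rb}-\tau)=N^{-1/2}\sum_t(u_t+e_t)+N^{-1/2}\sum_t\Big(\Delta_{i_tj_t}-\frac1J\sum_j\Delta_{i_tj}\Big).$$
Given $\zeta$ and the schedule, the terms for different $t$ are independent and symmetric. The second part therefore has $L^2$ norm at most $\delta$. The combined term for each $t$ is bounded by $2c+v^{1/2}$, so $EZ^4$ is bounded. Choose a constant $\lambda$ with $\|Z-[Z]_\lambda\|_2\le\delta$.

The variable $\hat Z=N^{1/2}(\hat\tau_{\rm rb}-\hat\tau)$ is $\mathcal F$-measurable, and $Z-\hat Z=N^{1/2}(\hat\tau-\tau)$. Hence, for all large $N$,
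$$\big[E\min\{N(\hat\tau-\tau)^2,4\lambda^2\}\big]^{1/2}\ge\|[Z]_\lambda-[\hat Z]_\lambda\|_2\ge\{E\operatorname{Var}(Z\mid\mathcal F)\}^{1/2}-\delta\ge\omega_\delta^{1/2}-2\delta.$$
Here the expectations include the random population.

Finally, we select fixed populations. By the first step there are sets of populations, with probabilities tending to one, on which Assumptions 2–4 hold with deterministic errors tending to zero. The loss is bounded, so conditioning on these sets changes its mean by $o(1)$. From each set, take a population whose risk is at least the conditional mean. The resulting sequence is regular, and a small enough $\delta$ completes the proof. ∎

Because the loss is capped, Theorem 1 constrains limiting distributions as well as mean squared errors. The next theorem shows that the bound is attained.

**Theorem 2.** Fix $q$ and $R>0$. Suppose that $d\to\infty$, $d^5=o(N)$ and $\log N=o(d^{1/2})$. Up to negligible rounding, $\hat\tau_R$ is a $q$-pass estimator with $S=\{R+o(1)\}d/q$. Under Assumptions 2 and 3,
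$$NE(\hat\tau_R-\tau)^2\le\sigma_{\rm ca}^2+4^{-R}G+o(1).$$

*Proof.* First, we count bits. By Assumption 3, all running sums are eventually bounded by a fixed power of $N$. With $O(\log N)$ bits per number, rounding changes $\hat\gamma$ by $o(1)$ and the evaluation of (3) by $o(N^{-1/2})$. Neither error affects the bounds below.

The running total and the average over the current segment take $O(d^{1/2}\log N)=o(d)$ bits. By Lemma 1(a), a codeword in dimension $k$ takes $Rk+o(k)+O(\log N)$ bits. The codewords of one pass therefore take $Rd/q+o(d)$ bits.

Second, we bound $b-\gamma$. Repeat each column of an $N\times J$ array $n$ times. The records then select the rows and columns of this $N\times N$ array by two independent uniform permutations. At two different times, the row effect, the column effect and the interaction have correlations $-1/(N-1)$, $-1/(N-1)$ and $1/(N-1)^2$, and different components are uncorrelated. An average over $m_0$ records thus has variance at most $2/m_0$ times that of one record.

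By the Cauchy–Schwarz inequality, $E|V_t|^2\le4J^2pL$. Let $\mu$ be the projection of $EV_t$ onto $\mathcal Z$. All segments have the same distribution, so
$$E|\hat\gamma-\mu|^2\le8J^2pL/m_0=o(J).$$
The $j$th block of $\mu$ is $\Omega\gamma_j+(\bar A_j-\tau)\bar X$, where $\bar A_j$ is the $j$th column mean. Assumptions 2 and 3 give $|\mu-\gamma|^2=o(J)$ and $|\gamma|^2=J\{G+o(1)\}$, with $G$ bounded. By construction, $|b-\hat\gamma|\le2^{-R}|\hat\gamma|+o(1)$. Therefore
$$E|b-\gamma|^2\le J\{4^{-R}G+o(1)\}. \tag{7}$$

Third, we bound the error. Since $\tilde A^b_{ij}=\tilde A_{ij}-(X_i-\bar X)'b_j$,
$$N(\hat\tau_R-\tau)=\sum_{t>m}\tilde A^b_{i_tj_t}+\sum_{t\le m}(\tilde A_{i_tj_t}+\bar X'b_{j_t}).$$
The second sum has $L^2$ norm at most $m\sigma_{\rm rb}+m|\bar X|(E|b|^2)^{1/2}=O(d^{5/2})=o(N^{1/2})$.

Condition on the first $m$ rows and columns selected, which fix $b$. The first sum is then a permutation sum on an $(N-m)\times(N-m)$ part of the repeated array $\tilde A^b$. Its variance is the sum of squares of that part, after double centering, divided by $N-m-1$ (Hoeffding 1951). This is at most $N^2\|\tilde A^b\|^2/(N-m-1)$.

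The full repeated array has zero row and column sums. The conditional mean of the first sum is therefore $1/(N-m)$ times the total of the complementary $m\times m$ part. By the Cauchy–Schwarz inequality, its absolute value is at most $mN\|\tilde A^b\|/(N-m)$. As $m^2=o(N)$, the first sum has second moment at most $N\{1+o(1)\}E\|\tilde A^b\|^2$. Now apply (2) and (7). ∎

**Corollary 1.** Let $q$ be fixed, let the growth conditions of Theorem 2 hold, and let $qS/d\to R\in(0,\infty)$. Then
$$\inf_{\hat\tau}\ \sup\ \limsup NE(\hat\tau-\tau)^2=v+4^{-R}g.$$
The infimum is over sequences of $q$-pass, $S$-bit estimators, and the supremum is over regular sequences of populations.

*Proof.* Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 with any $R'<R$, and let $R'$ increase to $R$. ∎

In this asymptotic sense, one bit per slope contrast secures $75\%$ of the gain, and four bits secure $99.6\%$. No bounded number of bits per contrast secures all of it. By Theorem 1, an analysis with $qS=o(d)$ secures none of it, however it selects, pools or compresses the slopes.

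The populations in Theorem 1 have large variation in the $\tau_i$. For $p\to\infty$, the last two conclusions hold without such variation.

**Theorem 3.** Under the conditions of Theorem 1, suppose also that $p\to\infty$. For every sequence of $q$-pass, $S$-bit estimators and every $\epsilon>0$, there is a regular sequence of populations such that $N^{-1}\sum_i(\tau_i-\tau)^2\to0$ and
$$\liminf NE(\hat\tau-\tau)^2\ge\Big(\frac{1-4^{-R}}{v}+\frac{4^{-R}}{v+g}\Big)^{-1}-\epsilon.$$

*Proof.* Rescale the outcomes so that $v+g=1$. Fix $\lambda>0$, and draw $\theta$ as in Lemma 1(b) with $a=\lambda N^{-1/2}$. Put $\psi(x)=[x]_{N^{1/4}}$ and $\delta_N=\lambda N^{-1/4}$, so that $|\theta\psi|\le\delta_N$. To the Gaussian design add independent uniform variables $U_i$ on $[0,1]$, and define
$$A_{ij}=\frac{u_{ij}}g\,1\{U_i\le g+\theta\psi(u_{ij})\}.$$

First, we check the populations. Let $A^0$ be the array at $\theta=0$. Its rows sum to zero, and $E(A_{ij}-A^0_{ij})^2\le\delta_N/g$. Hence $E\tau_i^2\le\delta_N/g\to0$.

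Write $A^0=u+e$, where $e_{ij}=(1\{U_i\le g\}/g-1)u_{ij}$. Then $\|e\|^2=(v/g)\|u\|^2+o_P(1)\to v$ in probability. Since $\sum_iP_{ii}^2\le p$,
$$E\|Pe\|^2=\frac{v}{gNJ}\sum_{i,j}E(P_{ii}u_{ij}^2)=O\{(p/N)^{1/2}\}.$$
Together with (1), Lemma 4 and $|A_{ij}|\le|u_{ij}|/g$, this shows that Assumptions 2–4 hold in probability. Moreover,
$$E(\tau\mid\theta,\zeta)=\frac{\theta}{gJ}\sum_jE\{u_{1j}\psi(u_{1j})\mid\zeta\}=\theta\{1+o_P(1)\},$$
and $E\operatorname{Var}(\tau\mid\theta,\zeta)\le\delta_N/(gN)$. Thus $N^{1/2}(\tau-\theta)\to0$ in probability.

Second, we bound the information. Let $Q$ consist of $\zeta$, the schedule and the seed, and let $M$ be the final state. Fix $\theta$ and index the uniform variables by $t$. Put
$$\rho_t=g+\theta\psi(u_t),\qquad F_t=1\{U_t\le\rho_t\},\qquad B_t=1\{U_t>g+\delta_N\}.$$
The outcome is zero when $B_t=1$, so Lemma 3 applies with $\eta=v-\delta_N$.

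Given $Q$, the state $M$ is a function of the pairs $(x_t,F_t)$, and its probabilities are polynomials in $\theta$. The score of the pairs is
$$\sum_t\psi(u_t)\Big(\frac{F_t}{\rho_t}-\frac{1-F_t}{1-\rho_t}\Big).$$
This is the conditional expectation, given $Q$ and the pairs, of $\Sigma^*=\sum_t\psi(u_t)(F_t/\rho_t-B_t/\eta)$. The score of $(Q,M)$ is therefore $E(\Sigma^*\mid Q,M)$. Compare $\Sigma^*$ with
$$\Sigma=\sum_tu_t\Big(\frac{1-B_t}{1-\eta}-\frac{B_t}\eta\Big).$$
Given $Q$ and the $x_t$, the differences of corresponding terms are independent and centered. Their mean squares tend to zero uniformly in $\theta$, because
$$|\rho_t-(1-\eta)|\le2\delta_N,\qquad \Pr(F_t\ne1-B_t\mid u_t)\le2\delta_N,\qquad E\{u_t-\psi(u_t)\}^2\le9g^2N^{-1/2}.$$
Hence $\mathcal I(\theta)^{1/2}\le\|E(\Sigma\mid\mathcal F)\|_2+o(N^{1/2})$. The terms of $\Sigma$ with $B_t=0$ are $\mathcal F$-measurable, so
$$\|E(\Sigma\mid\mathcal F)\|_2^2=\frac{Ng}{\eta(1-\eta)}-\frac1{\eta^2}E\operatorname{Var}\Big(\sum_tB_tu_t\,\Big|\,\mathcal F\Big).$$
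Apply (4) with $w$ fixed and $p\to\infty$, and then let $w\to\infty$. Then $\alpha\to1$ and $w_0/w\to v$, which gives
$$\limsup\ \sup_\theta\frac{\mathcal I(\theta)}N\le\frac{1-4^{-R}g}{v}=\frac{1-4^{-R}}v+4^{-R}=:\mathcal I^*.$$

Finally, apply Lemma 1(b) to $[\hat\tau]_a$:
$$\liminf E\min\{N(\hat\tau-\theta)^2,4\lambda^2\}\ge(\mathcal I^*+\pi^2/\lambda^2)^{-1}.$$
The loss is bounded and $N^{1/2}(\tau-\theta)\to0$ in probability, so $\theta$ may be replaced by $\tau$. Take $\lambda$ large, and select fixed populations as in the proof of Theorem 1. ∎

## 5. Concluding Remarks

For balanced designs, and under the assumptions and growth conditions above, we have found the exact memory cost of the gain identified by Lu (2016). Guaranteeing a fraction $f\in(0,1)$ of it in one pass takes $\{\tfrac12\log_2(1-f)^{-1}+o(1)\}(2^K-1)p$ bits. For any fixed fraction, the factor $\log N$ in Example 1 can be removed, while the factor $2^K$ cannot.

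Several questions remain open. First, the supremum in Corollary 1 ranges over all values of $L$. We have not found the exact constant for a prescribed $L$, or for asymptotically constant individual effects. In the latter case, when $p\to\infty$, Theorems 2 and 3 place it between the weighted harmonic and arithmetic means of $v$ and $v+g$. Second, Theorem 2 uses random order, standardized covariates and coverings that may be expensive to search, and it would be useful to relax these requirements. Third, under unequal allocation the slope contrasts contribute unequally to the gain, and the best division of memory among them is not determined here.
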